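\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\IRI}{\mathbf{I}}
\newcommand{\Var}{\mathbf{X}}
\newcommand{\OPT}{\mathbin{\mathsf{OPT}}}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\Sem}[1]{\llbracket #1 \rrbracket_{G}}
\newcommand{\Rinst}{\mathcal{R}}
\newcommand{\rew}{\Rightarrow^{*}}
\newcommand{\walk}[1]{\xrightarrow{#1}}
\newcommand{\Sreach}{S_{\mathrm{reach}}}
\newcommand{\Sfin}{S_{\mathrm{finite}}}
\newcommand{\Bloop}{B_{\mathrm{loop}}}
\newcommand{\code}[1]{\langle #1 \rangle}
\newcommand{\blank}{{\sqcup}}

\begin{document}

\title{An Elementary Proof that Subsumption of\\ Weakly Well-Designed SPARQL
Patterns\\ is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

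SPARQL is the standard language for querying RDF graphs. Its optional matching
operator $\OPT$ extends an answer when the data permits and otherwise keeps the
answer as it is. Since answers may thus be partial, a natural way to compare two
queries is \emph{subsumption}: every answer to the first should extend to an
answer to the second.

For the \emph{well-designed} patterns of P\'erez et al.~\cite{PAG09},
subsumption is decidable, and indeed $\Pi_2^p$-complete~\cite{LPPS13}. Kaminski
and Kostylev introduced the larger class of \emph{weakly well-designed}
patterns, where containment and equivalence are still decidable~\cite{KK18}, and
later showed that subsumption is not~\cite{KK19}. Their proof encodes tilings,
with one $\OPT$ for each tile type and each forbidden pair of neighbours, and
recovers a grid from a counterexample to subsumption. It rests on the
inseparability theorem of Gurevich and Koryakov~\cite{GK72}, which strengthens
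the undecidability of the domino problem and implies that aperiodic tile sets
exist.

In this paper we give a shorter proof that relies on nothing beyond the basics
of Turing machines. We encode string rewriting, so paths take the place of
grids, and the diagonal argument takes the place of the Gurevich--Koryakov
theorem. The reduction uses just three basic patterns $P$, $U$ and $V$, and asks
whether $P$ is subsumed by $(U \OPT V) \OPT P$. For a basic left-hand side, two
occurrences of $\OPT$ are the fewest that can give undecidability, because a
pattern with at most one is well-designed.

Several ingredients come from earlier work. From~\cite{KK19} we keep the use of
inseparability and the idea of a final $\OPT$ that restores the answer whenever
a constraint fails. Optional matching was already used to enforce dependencies
by Pichler and Skritek~\cite{PS14}, for queries with projection, and merging
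several dependencies into one with the help of a dummy match is folklore. The
simulation of machines by rewriting is due to Post~\cite{Post47}. The
correspondence between rewriting and constraints on paths, including graphs
whose nodes are words, is known from Abiteboul and Vianu~\cite{AV97} and Grahne
and Thomo~\cite{GT03}; see~\cite{BM02,FSS15} for related undecidability proofs.
Our contribution is the direct encoding of these constraints in a subsumption
test.

\section{SPARQL Patterns}

We work in the setting of~\cite{KK19}, which we recall briefly.

\smallskip\noindent\textbf{RDF Graphs}~~
Fix a countably infinite set $\IRI$ of \emph{IRIs}. An \emph{RDF graph} is a
finite subset of $\IRI^3$. We view a triple $(s,a,t)$ as an edge from $s$ to $t$
with label $a$.

\smallskip\noindent\textbf{SPARQL Syntax}~~
Fix also an infinite set $\Var$ of \emph{variables} $?x, ?y, \ldots$, none of
which is an IRI. A \emph{basic pattern} is a finite subset of
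$(\IRI \cup \Var)^3$, and \emph{patterns} are built from basic ones with the
binary operator $\OPT$. The variables of a pattern $P$ form the set $\vars{P}$.

An \emph{occurrence} of a subpattern is a subtree of the parse tree. One
occurrence \emph{dominates} another if some $\OPT$ has the first as a subtree of
its left argument and the second as a subtree of its right argument; these
subtrees need not be proper. For an occurrence $i$ of $P_1 \OPT P_2$, call the
variables in $\vars{P_2} \setminus \vars{P_1}$ \emph{new at} $i$. A pattern is
\emph{well-designed} if, for every such $i$, no variable new at $i$ is used
outside $i$. It is \emph{weakly well-designed} if, for every such $i$, all uses
of these variables outside $i$ lie in occurrences that $i$ dominates.

\smallskip\noindent\textbf{SPARQL Semantics}~~
A \emph{mapping} is a partial function from $\Var$ to $\IRI$. Two mappings are
\emph{compatible} if they agree wherever both are defined, and
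$\mu \sqsubseteq \mu'$ means that $\mu'$ extends $\mu$. Over a graph $G$,
patterns evaluate to sets of mappings:
\begin{enumerate}
\item for a basic pattern $B$, the set $\Sem{B}$ consists of the \emph{matches}
of $B$, that is, of all $\mu : \vars{B} \to \IRI$ with $\mu(B) \subseteq G$;
\item the set $\Sem{P_1 \OPT P_2}$ consists of the unions $\mu_1 \cup \mu_2$ of
compatible $\mu_1 \in \Sem{P_1}$ and $\mu_2 \in \Sem{P_2}$, together with those
$\mu_1 \in \Sem{P_1}$ that are compatible with no mapping in $\Sem{P_2}$.
\end{enumerate}
We say that $P$ is \emph{subsumed} by $P'$, and write $P \sqsubseteq P'$, if
over every graph $G$ each mapping in $\Sem{P}$ has an extension in $\Sem{P'}$.

\section{Pattern Subsumption}

\begin{theorem}
It is undecidable, given weakly well-designed patterns $P$ and $P'$, whether
$P \sqsubseteq P'$. This holds even if $P$ is basic and
$P' = (U \OPT V) \OPT P$ for basic patterns $U$ and $V$.
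\end{theorem}

\begin{proof}
A \emph{rewriting instance} $\Rinst$ is a list
$(u_0,v_0), (u_1,v_1), \ldots, (u_n,v_n)$ of pairs of nonempty words over a
finite alphabet $\Sigma$. The pairs with $i \geq 1$ are its \emph{rules}. A
\emph{step} replaces one occurrence of $u_i$ in a word by $v_i$, for some
$i \geq 1$, and $w \rew w'$ means that zero or more steps lead from $w$ to $w'$.
Put $L_\Rinst = \{w \mid u_0 \rew w\}$ and
\[
\Sreach = \{\Rinst \mid v_0 \in L_\Rinst\}, \qquad
\Sfin = \{\Rinst \mid v_0 \notin L_\Rinst \text{ and } L_\Rinst
\text{ is finite}\}.
\]
The next fact is classical, but we include its proof.

\begin{fact}\label{f:sep}
No recursive set contains $\Sreach$ and is disjoint from $\Sfin$.
\end{fact}

Let $M$ be a deterministic Turing machine with a tape infinite to the right,
blank $\blank$, initial state $q_0$, and a state $f$ without instructions. It
halts when it cannot move, accepting if it is in $f$ and rejecting otherwise.
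For an input $z$, let $\Rinst(M,z)$ have $u_0 = q_0 z \#$ and $v_0 = f\#$, where
$\#$ is a new symbol, and the following rules, in which $c$ ranges over the tape
symbols:
\[
\begin{array}{ll}
(qa,\ bq') & \text{for each instruction } (q,a) \mapsto (q',b,\text{right}),\\
(cqa,\ q'cb) & \text{for each instruction } (q,a) \mapsto (q',b,\text{left}),\\
(q\#,\ q\blank\#) & \text{for each state } q \neq f,\\
(cf,\ f) \text{ and } (fc,\ f). &
\end{array}
\]
A configuration $wqw'\#$ with $q \neq f$ admits at most one step, which appends
a blank if $w'$ is empty and otherwise performs the next move of $M$. Once $f$
is reached, the tape can be erased. Hence $\Rinst(M,z)$ is in $\Sreach$ if $M$
accepts $z$, and in $\Sfin$ if $M$ rejects $z$. Now suppose that a recursive set
$S$ contains $\Sreach$ and avoids $\Sfin$. Then some machine $D$, given the code
$\code{M}$ of a machine $M$, rejects if $\Rinst(M,\code{M}) \in S$ and accepts
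otherwise. So $D$ accepts $\code{D}$ exactly when it rejects it. This
contradiction proves Fact~\ref{f:sep}.

\medskip

It now suffices to compute from $\Rinst$ patterns $P$ and $P'$ of the stated
form such that $P \not\sqsubseteq P'$ if $\Rinst \in \Sfin$, and
$P \sqsubseteq P'$ if $\Rinst \in \Sreach$. Regard the words over $\Sigma$ as
distinct IRIs, and let $d$ be one more IRI. The \emph{path pattern} for a word
$a_1 \cdots a_k$ from $?x$ to $?y$ is
\[
\{(?x,a_1,?z_1),\ (?z_1,a_2,?z_2),\ \ldots,\ (?z_{k-1},a_k,?y)\},
\]
where the variables $?z_j$ are used nowhere else. For $i = 0, \ldots, n$, let
$U_i$ and $V_i$ be the path patterns for $u_i$ and $v_i$, both from $?x_i$ to
$?y_i$. With $\Bloop = \{(d,a,d) \mid a \in \Sigma\}$, define
\begin{align*}
U &= U_1 \cup \cdots \cup U_n, & P &= U_0 \cup \Bloop,\\
V &= V_0 \cup V_1 \cup \cdots \cup V_n, & P' &= (U \OPT V) \OPT P.
\end{align*}
Both $P$ and $P'$ are weakly well-designed: the first is basic, and in the
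second $U \OPT V$ dominates the only basic pattern outside it.

Given a graph $G$, write $s \walk{w} t$ if $G$ has a path from $s$ to $t$,
possibly with repeated nodes, whose labels spell $w$. Say that $G$ \emph{obeys
the rules} if $s \walk{u_i} t$ implies $s \walk{v_i} t$ for all $s$, $t$ and
$i \geq 1$. Note that if $\Bloop \subseteq G$, then any path pattern can be
matched by sending all its variables to $d$.

\medskip

Suppose first that $\Rinst \in \Sfin$. Let $N$ be the set of all prefixes of
words in $L_\Rinst$, so that $N$ contains the empty word $\varepsilon$ and
$u_0$. This set is finite, and closed under taking prefixes and under $\rew$.
Consider the graph
\[
G = \Bloop \cup \{(s,a,t) \in N \times \Sigma \times N \mid t \rew sa\}.
\]
For all $s,t \in N$ and every nonempty word $w = a_1 \cdots a_k$ we have
\begin{equation}\label{eq:paths}
s \walk{w} t \quad\text{if and only if}\quad t \rew sw.
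\end{equation}
Indeed, a path $s = s_0, \ldots, s_k = t$ spelling $w$ gives
$t \rew s_{k-1}a_k \rew \cdots \rew s_0 a_1 \cdots a_k$. Conversely, if
$t \rew sw$, then $sw$ and its prefixes are in $N$, and
$s,\ sa_1,\ \ldots,\ sa_1 \cdots a_{k-1},\ t$ is a path spelling $w$.

Every path in $G$ stays either at $d$ or within $N$, so \eqref{eq:paths} and
$su_i \rew sv_i$, for $i \geq 1$, show that $G$ obeys the rules. Thus every
match of $U$ is compatible with a match of $V$: the rules supply paths for
$V_1, \ldots, V_n$, and $V_0$ can be sent to $d$. Consequently, every
$\mu' \in \Sem{P'}$ extends a match of $V$, and so satisfies
$\mu'(?x_0) \walk{v_0} \mu'(?y_0)$. But by~\eqref{eq:paths} there is a path from
$\varepsilon$ to $u_0$ spelling $u_0$, and none spelling $v_0$. Hence $P$ has a
match with $?x_0 \mapsto \varepsilon$ and $?y_0 \mapsto u_0$, and no
$\mu' \in \Sem{P'}$ extends it. Therefore $P \not\sqsubseteq P'$.

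\medskip

Suppose now that $\Rinst \in \Sreach$. Take any graph $G$ and any
$\mu \in \Sem{P}$; then $\Bloop \subseteq G$. It is enough to find
$\nu \in \Sem{U \OPT V}$ compatible with $\mu$, because then
$\mu \sqsubseteq \nu \cup \mu \in \Sem{P'}$.

If $G$ does not obey the rules, choose $s$, $t$ and $i \geq 1$ such that
$s \walk{u_i} t$ but not $s \walk{v_i} t$. Let $\nu$ match $U_i$ to a path from
$s$ to $t$ and send the other variables of $U$ to $d$. No match of $V$ is
compatible with $\nu$, so $\nu \in \Sem{U \OPT V}$. It is compatible with $\mu$
because $U$ and $P$ share no variables.

If $G$ obeys the rules, then applying a step to the word spelled by a path gives
a word spelled by a path with the same endpoints. From
$\mu(?x_0) \walk{u_0} \mu(?y_0)$ and $u_0 \rew v_0$ we therefore get
$\mu(?x_0) \walk{v_0} \mu(?y_0)$. Let $\nu$ match $V_0$ to this path and send
the other variables of $U \cup V$ to $d$. Then $\nu$ is a match of $U \cup V$,
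so $\nu \in \Sem{U \OPT V}$. It agrees with $\mu$ on their only common
variables, $?x_0$ and $?y_0$.

In both cases $\nu$ exists, so $P \sqsubseteq P'$.
\end{proof}

\end{document}
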